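# LEGENDRE TRANSFORMS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Rockafellar (**16**) proved that the Legendre transformation is a symmetric correspondence among the differentiable, strictly convex functions on open convex subsets of $R^n$ that are steep at the boundary. We show that the symmetry does not depend on convexity. If a continuously differentiable function on an open subset of $R^n$ has a one-to-one gradient, then so does its Legendre transform, and the two gradients are inverse to each other. No second derivatives, and no modulus of continuity for the inverse, are assumed. This comes from a more general duality for locally Lipschitz functions whose Clarke subdifferentials at distinct points are disjoint. For a continuously differentiable function with one-to-one gradient on a connected domain, the place of convexity is taken by an integer index. The index is preserved by the transformation, and it vanishes exactly in the locally convex case. An example in the plane shows that continuity of the gradient, which is automatic for differentiable convex functions, cannot be omitted.

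**2. Statement of results.** Let $U$ be a non-empty open set in $R^n$, and let $h$ be a differentiable function on $U$ with one-to-one gradient. The *Legendre transform* of $(U,h)$ is the pair $(U^*,h^*)$, where $U^*=\nabla h(U)$ and

$$h^*(y)=\langle x,y\rangle-h(x)\qquad\text{when } y=\nabla h(x). \tag{2.1}$$

The star will always refer to this transform, and never to a supremum. Call $(U,h)$ *steep* if $|\nabla h(x_i)|\to\infty$ whenever points $x_i\in U$ converge to a boundary point of $U$. For convex functions this is equivalent to the boundary condition of (**16**); see (**17**, §26).

Theorem 1 of (**16**) says that if $U$ is convex and $h$ is strictly convex and steep, then $(U^*,h^*)$ has the same properties, $\nabla h^*=(\nabla h)^{-1}$, and $h^{**}=h$. The extensions to infinite dimensions in (**2**, **3**) retain convexity. Without convexity, Ekeland (**9**) treats smooth functions, at the price of allowing Lagrangian submanifolds as transforms. The formula $\nabla h^*=(\nabla h)^{-1}$ is also known when $(\nabla h)^{-1}$ satisfies a Lipschitz condition, locally or pointwise; see (**15**, Chapter 2) and (**5**, Lemma 2.1). Brustad (**5**, Remark 1.1) points out that a better lemma is needed if the gradient is merely one-to-one.

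The difficulty appears in the identity

$$h^*(y')-h^*(y)-\langle x,y'-y\rangle=\langle x'-x,y'-y\rangle-\big[h(x')-h(x)-\langle x'-x,y\rangle\big],$$

where $y=\nabla h(x)$ and $y'=\nabla h(x')$. The bracket is $o(|x'-x|)$, whereas one needs it to be $o(|y'-y|)$. We shall prove that injectivity alone supplies this estimate.

THEOREM 1. *Let $h$ be continuously differentiable on a non-empty open set $U\subset R^n$, with $\nabla h$ one-to-one. Then $U^*$ is open, $h^*$ is continuously differentiable, and $\nabla h^*=(\nabla h)^{-1}$. The Legendre transform of $(U^*,h^*)$ is $(U,h)$. If either pair is steep, so is the other.*

Nothing is asserted here about convexity of $U^*$, which is a special feature of the situation in (**16**).

There is a related result in symplectic topology. Viterbo (**20**) showed that a continuous one-form on a closed manifold is closed if its graph can be approximated by closed exact Lagrangian submanifolds; see also (**12**, §6). The differentiability assertion of Theorem 1 is a local statement of the same kind. Our proof does not use those results. It needs only gradient flows and Brouwer's degree, and it applies to nonsmooth functions as well.

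For a locally Lipschitz function $f$ on $U$, let $\partial f(x)$ be Clarke's subdifferential. This is the convex hull of all limits of gradients of $f$ taken at points tending to $x$. It is non-empty, compact and convex, it is upper semi-continuous in $x$, and it equals $\{\nabla f(x)\}$ for continuously differentiable $f$; see (**7**, Chapter 2). We extend (2.1) by letting $U^*$ be the union of the sets $\partial f(x)$ and putting

$$f^*(y)=\langle x,y\rangle-f(x)\qquad\text{when } y\in\partial f(x). \tag{2.2}$$

The transform is *well-defined* if the right side does not depend on the choice of $x$. Consider two classes of pairs, with non-empty open domains in $R^n$.

- $(U,f)$ belongs to $\mathcal L$ if $f$ is locally Lipschitz and $\partial f(x)\cap\partial f(x')=\emptyset$ whenever $x\ne x'$.
- $(V,g)$ belongs to $\mathcal S$ if $g$ is continuously differentiable and every set $\{y\in V\mid\nabla g(y)=x\}$ is compact and convex.

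THEOREM 2. *The Legendre transform is well-defined on $\mathcal L$ and on $\mathcal S$. It maps each class onto the other, and applied twice it returns the original pair. If $(U,f)\in\mathcal L$ and $(V,g)\in\mathcal S$ correspond, then for $x\in U$ and $y\in V$*

$$y\in\partial f(x)\quad\text{if and only if}\quad x=\nabla g(y). \tag{2.3}$$

For convex functions, Theorem 2 expresses the familiar duality between strict convexity and differentiability (**17**, Theorem 26.3). The conditions defining the two classes cannot be weakened: if a locally Lipschitz $f$ and a continuously differentiable $g$ have $\partial f=(\nabla g)^{-1}$, they necessarily belong to $\mathcal L$ and $\mathcal S$.

The starting point of (**16**, Theorem 2) is a lower semi-continuous function with one-to-one subdifferential, and convexity can be dropped there too. Suppose that $f:R^n\to(-\infty,+\infty]$ is lower semi-continuous, and that its Clarke subdifferential is one-to-one from its non-empty domain $U$ onto its range. Such a function is Lipschitz near each point where its subdifferential is non-empty and bounded (**18**). Hence $U$ is open, $f$ is continuously differentiable on $U$, and Theorem 1 applies to its restriction.

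We turn to the index. If $a$ is an isolated critical point of a continuously differentiable function $u$, its *critical groups* are the rational homology groups

$$C_i(u,a)=H_i(A,A\setminus\{a\}),\qquad A=\{x\in N\mid u(x)\le u(a)\},$$

where $N$ is a small neighbourhood of $a$. We say that $h$ has *index $k$ at $a$* if the critical groups of $h-\langle\cdot,\nabla h(a)\rangle$ at $a$ are one-dimensional in degree $k$ and zero in all other degrees. These are the groups of a non-singular quadratic form with $k$ negative eigenvalues. A general isolated critical point need not have an index in this sense.

THEOREM 3. *Let $(U,h)$ be as in Theorem 1, with $U$ connected. There is an integer $k$, $0\le k\le n$, with the following properties.*

(i) *The function $h$ has index $k$ at every point of $U$, and $h^*$ has index $k$ at every point of $U^*$.*

(ii) *Let $\ell$ be an affine function and $P$ an affine subspace. If the restriction of $h-\ell$ to $P\cap U$ has a strict local maximum, then $\dim P\le k$. If it has a strict local minimum, then $\dim P\le n-k$.*

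(iii) *The function $h$ is strictly convex on every convex subset of $U$ if and only if $k=0$.*

Quadratic forms show that the bounds in (ii) are sharp. The case $k=0$ is essentially due to Ball (**1**); compare also (**10**). The use of critical groups in this subject is due to Guerra and Tione (**11**). They show that the groups are constant where the gradient is locally one-to-one, and they identify them at points with a non-singular second derivative. Theorem 3 identifies the groups without assuming that any such point exists.

**3. Proofs.** If $h$ is as in Theorem 1, then $(U,h)\in\mathcal L$ and $\partial h(x)=\{\nabla h(x)\}$. Steepness means exactly that the graph of $\nabla h$ is closed in $R^n\times R^n$, and this property passes to the inverse mapping. Theorem 1 therefore follows from Theorem 2.

The proof of Theorem 2 rests on a mean value theorem for critical values. The idea that a topologically essential critical value is stable under perturbation comes from minimax theory. Here we obtain the stability from closed paths made of two gradient lines.

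We use two facts about Brouwer's degree (**13**). The first is Borsuk's theorem, that an odd mapping of a sphere has odd degree. The second is homotopy invariance with a varying domain. If $\Omega$ is bounded and relatively open in $R^n\times[0,T]$, and $G$ is continuous on $\operatorname{cl}\Omega$ with no zero in $(\operatorname{cl}\Omega)\setminus\Omega$, then the degree $\deg(G_\tau,\Omega_\tau,0)$ on the slice at time $\tau$ is independent of $\tau$.

LEMMA 1. *Let $B$ be a bounded open convex set of diameter $d$. Let $0<w\le d$, and let $S$ be the set of points of $\operatorname{cl}B$ at distance at most $w$ from $\operatorname{bd}B$. Let $p$ be smooth near $\operatorname{cl}B$, and put $q=p-\langle\cdot,y\rangle$. Suppose that*

$$|\nabla p|\ge m\ \text{ and }\ |\nabla q|\ge m\ \text{ on } S,\qquad |y|\,d<mw,\qquad \deg(\nabla p,B,0)\ne0 .$$

*Then there are $u,v\in B\setminus S$ and $z\in\operatorname{cl}B$ such that*

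$$\nabla p(u)=0,\qquad\nabla q(v)=0,\qquad p(u)-q(v)=\langle z,y\rangle .$$

*Proof.* After changing $p$ away from $\operatorname{cl}B$, we may suppose that it is smooth on $R^n$ with compact support. Let $\varphi_t$ and $\psi_s$ be the flows of $-\nabla p$ and $-\nabla q$. For $t>0$ and $s\ge0$, consider the path $\gamma$ that follows $\varphi$ from $x$ to $x'=\varphi_t(x)$ and then follows $\psi$ for time $s$.

Suppose that $\gamma$ is closed and lies in $\operatorname{cl}B$. Its energy is

$$E=\int|\dot\gamma|^2=p(x)-p(x')+q(x')-q(x)=\langle x-x',y\rangle\le|y|\,d. \tag{3.1}$$

We claim that $\gamma$ then lies in $B$. Its speed in $S$ is at least $m$, so $E$ is at least $m$ times the length travelled in $S$. If $\gamma$ lay wholly in $S$, its length $L$ would be positive, and (3.1) would give $mL\le E\le|y|L$. This is impossible, since $|y|<m$. If $\gamma$ met both $\operatorname{bd}B$ and $B\setminus S$, it would travel a length at least $w$ in $S$. Then $mw\le E\le|y|d$, which is also impossible. The claim follows.

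Fix $T>0$ and define a continuous mapping on $R^n\times[0,2T]$ by

$$G_\tau(x)=\begin{cases}\nabla p(x)&\text{if }\tau=0,\\ (x-\varphi_\tau(x))/\tau&\text{if }0<\tau\le T,\\ (x-\psi_{\tau-T}(\varphi_T(x)))/T&\text{if }T\le\tau\le2T.\end{cases}$$

Let $\Omega$ consist of the pairs $(x,\tau)$ for which the corresponding path from $x$ lies entirely in $B$, the path for $\tau=0$ being constant. This set is bounded and relatively open, and $\Omega_0=B$. At a point of $\operatorname{cl}\Omega$ the path lies in $\operatorname{cl}B$. If $G$ vanishes at such a point, the point belongs to $\Omega$. For $\tau>0$ this is the claim, and for $\tau=0$ it holds because $\nabla p\neq0$ on $\operatorname{bd}B$. Consequently

$$\deg(G_{2T},\Omega_{2T},0)=\deg(\nabla p,B,0)\ne0 .$$

Thus $B$ contains a closed path with $t=s=T$.

By (3.1), the first arc of this path contains a point $u_T$, and the second a point $v_T$, such that $|\nabla p(u_T)|^2$ and $|\nabla q(v_T)|^2$ are at most $|y|d/T$. Since $p$ is non-increasing on the first arc and $q$ on the second,

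$$p(x')\le p(u_T)\le p(x),\qquad q(x)\le q(v_T)\le q(x').$$

Subtraction gives

$$\langle x',y\rangle\le p(u_T)-q(v_T)\le\langle x,y\rangle .$$

Hence $p(u_T)-q(v_T)=\langle z_T,y\rangle$ for some $z_T$ on the segment $[x,x']\subset B$. Let $T\to\infty$ along a sequence for which $u_T,v_T,z_T$ converge. The limits have the required properties, because neither $p$ nor $q$ has a critical point in $S$. ∎

LEMMA 2. *Let $f$ be locally Lipschitz on $U$. Let $B$ be a bounded open convex set with $\operatorname{cl}B\subset U$, and let $a\in B$. Suppose that*

$$\partial f(x)\cap\partial f(x')=\emptyset\quad\text{whenever } x\in\operatorname{bd}B,\ x'\in\operatorname{cl}B,\ a\in[x,x']. \tag{3.2}$$

*Then each $b\in\partial f(a)$ is the centre of an open ball $N$ with the following property. For all $y_1,y_2\in N$ there exist $x_1,x_2\in B$ and $z\in\operatorname{cl}B$ such that $y_1\in\partial f(x_1)$, $y_2\in\partial f(x_2)$, and*

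$$\big[\langle x_2,y_2\rangle-f(x_2)\big]-\big[\langle x_1,y_1\rangle-f(x_1)\big]=\langle z,y_2-y_1\rangle. \tag{3.3}$$

*Proof.* Let $f_\varepsilon$ be the usual mollifications of $f$, defined near $\operatorname{cl}B$ for small $\varepsilon$. They converge uniformly to $f$ on $\operatorname{cl}B$. The gradient $\nabla f_\varepsilon(x)$ is an average of gradients of $f$ at points near $x$. Since $\partial f$ is upper semi-continuous with compact convex values, we have the following property.

(M) If $\varepsilon_i\to0$ and $x_i\to x$ in $\operatorname{cl}B$, then the sequence $\nabla f_{\varepsilon_i}(x_i)$ is bounded and all its cluster points lie in $\partial f(x)$.

We first compute a degree, adapting the standard deduction of invariance of domain from Borsuk's theorem. For $x\in\operatorname{bd}B$, let $x^-$ be the other boundary point on the line through $x$ and $a$. On $\operatorname{bd}B$ consider in succession the homotopies

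$$\nabla f_\varepsilon(x)-(1-t)b-t\nabla f_\varepsilon(a),\qquad \nabla f_\varepsilon(x)-\nabla f_\varepsilon\big(a+t(x^--a)\big),\qquad 0\le t\le1 .$$

Neither has a zero when $\varepsilon$ is small. Otherwise (M), together with the convexity of $\partial f(a)$, would give a point $x\in\operatorname{bd}B$ and a point $x'\in[a,x^-]$ violating (3.2). The final mapping, $\nabla f_\varepsilon(x)-\nabla f_\varepsilon(x^-)$, changes sign under $x\to x^-$. Radial projection from $a$ turns this involution into the antipodal mapping of a sphere. Therefore $\deg(\nabla f_\varepsilon-b,B,0)$ is odd.

Taking $x'=a$ in (3.2), we see that $b\notin\partial f(x)$ for $x\in\operatorname{bd}B$. By (M) and compactness, there are $m>0$ and $w\in(0,d]$ such that $|\nabla f_\varepsilon-b|\ge2m$ on the set $S$ of Lemma 1 for all small $\varepsilon$. Let $N$ be the open ball about $b$ of radius $mw/(2d)$. For $y_1,y_2\in N$, the functions

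$$p=f_\varepsilon-\langle\cdot,y_1\rangle,\qquad q=f_\varepsilon-\langle\cdot,y_2\rangle$$

satisfy the hypotheses of Lemma 1 with $y=y_2-y_1$. In particular the degree of $\nabla p$ is the odd number just found, because $|y_1-b|<m$.

We obtain $u_\varepsilon,v_\varepsilon\in B\setminus S$ with $\nabla f_\varepsilon(u_\varepsilon)=y_1$ and $\nabla f_\varepsilon(v_\varepsilon)=y_2$. These points satisfy (3.3), with $f_\varepsilon$ in place of $f$, for some $z_\varepsilon\in\operatorname{cl}B$. Let $\varepsilon\to0$ along a sequence for which the three points converge, and apply (M). ∎

We now prove Theorem 2. Suppose first that $(U,f)\in\mathcal L$. Each $y\in U^*$ belongs to $\partial f(x)$ for exactly one point $x=\xi(y)$, so $f^*$ is well-defined. Fix $b\in U^*$ and put $a=\xi(b)$. Let $B$ be an open ball about $a$ whose radius $r$ is so small that $\operatorname{cl}B\subset U$. Condition (3.2) holds, so Lemma 2 gives a ball $N$ about $b$ with $N\subset U^*$ and $\xi(N)\subset B$. By (3.3),

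$$|f^*(y)-f^*(b)-\langle a,y-b\rangle|\le r\,|y-b|\qquad\text{for } y\in N .$$

Since $r$ is arbitrarily small, $U^*$ is open, $\xi$ is continuous, and $f^*$ is differentiable with $\nabla f^*=\xi$. This is (2.3). The set on which $\nabla f^*=x$ is the compact convex set $\partial f(x)$, so $(U^*,f^*)\in\mathcal S$. Finally, $\langle x,y\rangle-f^*(y)=f(x)$ for $y\in\partial f(x)$. Hence the transform of $(U^*,f^*)$ is $(U,f)$.

Conversely, let $(V,g)\in\mathcal S$. Put $U=\nabla g(V)$ and $K(x)=\{y\in V\mid\nabla g(y)=x\}$. The function $\langle x,\cdot\rangle-g$ has zero gradient on the convex set $K(x)$, so it is constant there. Thus $f=g^*$ is well-defined on $U$.

Fix $x\in U$ and $a\in K(x)$. Let $B$ be the open $\delta$-neighbourhood of $K(x)$, with $\delta$ so small that $\operatorname{cl}B\subset V$. Then $g$ satisfies (3.2). Indeed, suppose that $\nabla g(y)=\nabla g(y')$, where $y\in\operatorname{bd}B$ and $a\in[y,y']$. The set $K(\nabla g(y))$ is convex, so it contains $a$. It therefore equals $K(x)$, contrary to $y\notin B$.

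Lemma 2, applied to $g$, gives a ball $N\subset U$ about $x$ such that for all $x_1,x_2\in N$

$$f(x_2)-f(x_1)=\langle z,x_2-x_1\rangle\qquad\text{for some } z\in\operatorname{cl}B .$$

So $U$ is open and $f$ is Lipschitz on $N$. Moreover, the gradient of $f$ lies in the closed convex set $\operatorname{cl}B$ wherever it exists in $N$. Hence $\partial f(x)\subset\operatorname{cl}B$, and on letting $\delta\to0$ we get

$$\partial f(x)\subset K(x). \tag{3.4}$$

In particular $(U,f)\in\mathcal L$.

It remains to prove equality in (3.4). By the first half of the proof, the range $W$ of $\partial f$ is an open subset of $V$. By (3.4), a point $y\in V$ belongs to $W$ exactly when $y\in\partial f(\nabla g(y))$. Since $\nabla g$ is continuous and $\partial f$ has a closed graph, $W$ is also closed in $V$. Each set $K(x)$, $x\in U$, is connected and meets $W$, so it is contained in $W$. Therefore $W=V$ and $\partial f(x)=K(x)$. Formula (2.2) now gives $f^*=g$, and Theorem 2 is proved.

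For Theorem 3 we need four standard facts about isolated critical points of continuously differentiable functions.

(a) Let $u_t$, $0\le t\le1$, vary continuously in the $C^1$ norm on a closed ball about $0$. If $0$ is the only critical point of each $u_t$ in that ball, then $C_*(u_t,0)$ is independent of $t$.

(b) The critical groups of $u(x)+v(y)$ at $(0,0)$ are the graded tensor product $C_*(u,0)\otimes C_*(v,0)$.

(c) On $R^n$, $\dim C_i(-u,0)=\dim C_{n-i}(u,0)$.

(d) Suppose that $u$ is defined on $R^n$ and tends to $+\infty$ at infinity, and that $\alpha<\beta$ are not critical values. If there is no critical point with value in $[\alpha,\beta]$, then $H_*(\{u\le\beta\},\{u\le\alpha\})$ is zero. If there is exactly one, this homology is isomorphic to the critical groups of that point.

For (a) and (d), see (**6**, Chapter I), and for (a) also (**11**, Corollary 4.10). The critical groups are the homology of the Conley index of a pseudo-gradient flow (**19**, Chapter III). Thus (b) and (c) are the product formula (**8**) and the duality theorem (**14**) for that index.

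To prove (i), fix $a\in U$ and put $b=\nabla h(a)$. If $h$ is replaced by $h(a+x)-h(a)-\langle x,b\rangle$, then $h^*$ is replaced by $h^*(b+y)-h^*(b)-\langle a,y\rangle$. We may therefore assume that $a=b=0$ and $h(0)=h^*(0)=0$. On a small ball about the origin of $R^n\times R^n$, define

$$F_t(x,y)=h(x)-t\langle x,y\rangle+h^*(ty)-h^*(y),\qquad0\le t\le1 .$$

By Theorem 1, this is a continuous family of $C^1$ functions. Its critical points satisfy

$$\nabla h(x)=ty,\qquad t\big(\nabla h^*(ty)-x\big)=\nabla h^*(y).$$

The first equation says that $x=\nabla h^*(ty)$. The second then gives $\nabla h^*(y)=0$, so $y=0$ and $x=0$. The origin is likewise the only critical point of $th(x)-\langle x,y\rangle$ for $0\le t\le 1$. By (a), the three functions

$$F_0=h(x)-h^*(y),\qquad F_1=h(x)-\langle x,y\rangle,\qquad-\langle x,y\rangle$$

have the same critical groups at the origin. The last is a non-singular quadratic form with $n$ negative eigenvalues. It follows from (b) that

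$$C_*(h,0)\otimes C_*(-h^*,0)\ \text{ is one-dimensional and lies in degree } n .$$

Each factor must then be one-dimensional. They lie in degrees $k$ and $n-k$, for some $k$ with $0\le k\le n$. By (c), both $h$ and $h^*$ have index $k$ at $0$.

To see that $k$ does not depend on the point, let $a(t)$ be a path in $U$, and apply (a) to $h(a(t)+x)-\langle x,\nabla h(a(t))\rangle$ on a small ball. This proves (i).

In (ii) it is enough to treat maxima, since $-h$ has index $n-k$ by (c). At a maximum point, $\ell$ differs on $P$ by a constant from the tangent affine function of $h$. We may thus assume that $h(0)=0$, that $\nabla h(0)=0$, and that $h$ has a strict local maximum at $0$ relative to a linear subspace $P$ of dimension $j\ge1$. We shall show that a certain pair of spaces has no cohomology above degree $k+n-j$, but does have cohomology in degree $n$.

We begin by extending $h$ from a neighbourhood of $0$. Choose $r>0$ so that the closed ball of radius $2r$ about $0$ lies in $U$. Let $\chi$ be a smooth cut-off function supported in that ball and equal to $1$ for $|x|\le r$. Take a smooth function $s$ on $R^n$ that is $C^1$-close to $h$ for $|x|\le2r$ and equals $|x|^2$ plus a constant for large $|x|$. By Sard's theorem we may add a small constant so that $0$ is not a critical value of $s$. Put

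$$p=\chi h+(1-\chi)s,\qquad p_y=p-\langle\cdot,y\rangle .$$

If the approximation is close enough, $p$ has no critical point with $r\le|x|\le2r$. It then has no critical point with $|x|\ge r$ and $p(x)=0$.

By compactness there are $\delta,\rho>0$ such that, for $|y|\le\rho$, every critical point of $p_y$ with value in $[-\delta,\delta]$ satisfies $|x|<r$. In that region $p=h$. So there is at most one such critical point, and by (i) its critical groups lie in degree $k$.

Let $Y$ be the closed ball of radius $\rho$ in $P^\perp$, and consider the compact sets

$$X^c=\{(x,y)\in R^n\times Y\mid p_y(x)\le c\}.$$

Let $-\delta<\alpha<\beta<\delta$. The fibre of the pair $(X^\beta,X^\alpha)$ over $y$ is $(\{p_y\le\beta\},\{p_y\le\alpha\})$. Its rational Čech cohomology is the direct limit, as $\eta\downarrow0$, of the singular cohomology of the pairs $(\{p_y\le\beta+\eta\},\{p_y\le\alpha+\eta\})$. For small $\eta>0$ these levels are not critical. By (d), the fibre therefore has no cohomology above degree $k$.

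The base $Y$ has dimension $n-j$, so its cohomology with coefficients in any sheaf vanishes above degree $n-j$. The Leray spectral sequence of the projection onto $Y$ (**4**, Chapter IV) now gives

$$\check H^i(X^\beta,X^\alpha)=0\qquad\text{for } i>k+n-j. \tag{3.5}$$

Write $x=x_1+x_2$, with $x_1\in P$ and $x_2\in P^\perp$. Choose $\sigma\in(0,r/2)$ so that $|\nabla h|\le\rho/4$ for $|x|\le2\sigma$, and $h(x_1)<0$ for $0<|x_1|\le\sigma$. For $0<\tau\le\sigma$, put $\beta=\tau\rho/2$ and $\alpha=-\beta$. On the $n$-cell

$$D=\{(x_1,e)\in P\times P^\perp\mid|x_1|\le\sigma,\ |e|\le1\}$$

define $\iota(x_1,e)=(x_1+\tau e,\rho e)$. At the point $(x,y)=\iota(x_1,e)$ we have

$$p_y(x)\le h(x_1)+\tau\rho\big(\tfrac14|e|-|e|^2\big)\le h(x_1)+\tau\rho/64 .$$

Thus $p_y(x)\le\beta$ throughout $D$, and $p_y(x)\le\alpha$ when $|e|=1$. Fix $\tau$ so small that $\beta<\delta$ and $h(x_1)+\tau\rho/64\le\alpha$ for $|x_1|=\sigma$. Then $\iota$ maps $(D,\operatorname{bd}D)$ into $(X^\beta,X^\alpha)$.

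Next define $\Theta(x,y)=x_1+x_2/\tau+y/\rho$ on $R^n\times Y$. Its zeros are the points $(-\tau e,\rho e)$ with $e\in P^\perp$ and $|e|\le1$. At such a point,

$$p_y(x)\ge\tau\rho\big(|e|^2-\tfrac14|e|\big)\ge-\tau\rho/64>\alpha .$$

Hence $\Theta$ maps $(X^\beta,X^\alpha)$ into $(R^n,R^n\setminus\{0\})$. The composite $\Theta\circ\iota$ sends $(x_1,e)$ to $x_1+2e$, so it induces an isomorphism in degree $n$. It follows that $\check H^n(X^\beta,X^\alpha)\ne0$. By (3.5) we have $n\le k+n-j$, that is, $j\le k$. This proves (ii).

Finally we prove (iii). If $h$ is strictly convex near a point, then $h$ minus its tangent affine function has a strict local minimum there. Taking $P=R^n$ in (ii) gives $k=0$.

Conversely, let $k=0$, and suppose that $h$ is not convex on some segment in $U$. After passing to a subsegment and subtracting an affine function, we obtain a function $u$ on $[0,1]$ with $u(0)=u(1)=0$ and a positive maximum. For small $\varepsilon>0$, the function $u(t)+\varepsilon t^2$ attains its maximum at an interior point $t_0$. Then

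$$u(t)+2\varepsilon t_0(t-t_0)\le u(t_0)-\varepsilon(t-t_0)^2 .$$

This is a strict local maximum on a line, contrary to (ii). So $h$ is convex on every convex subset of $U$. The convexity is strict, because a differentiable convex function has constant gradient along any segment on which it is affine. The proof of Theorem 3 is complete.

**4. Counterexample.** The transform (2.1) makes sense for every differentiable function with one-to-one gradient. If the function is convex, or if $n=1$, the gradient is automatically continuous. We show that this fails for non-convex functions on $R^2$, and that Theorem 1 fails with it. Define

$$h(\xi_1,\xi_2)=\begin{cases}\xi_1\xi_2+\xi_2^2\arctan(\xi_1/\xi_2^2)&\text{if }\xi_2>0,\\ \xi_1\xi_2&\text{if }\xi_2\le0.\end{cases}$$

The term added to $\xi_1\xi_2$ is $O(\xi_2^2)$, so $h$ is differentiable everywhere. For $\xi_2\le0$ we have $\nabla h=(\xi_2,\xi_1)$. This maps the closed lower half-plane one-to-one onto the closed left half-plane. For $\xi_2>0$, put $t=\xi_1/\xi_2^2$. Then

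$$\nabla h=\Big(\xi_2+\frac1{1+t^2},\ \ t\xi_2^2+2\xi_2\,\omega(t)\Big),\qquad \omega(t)=\arctan t-\frac t{1+t^2}. \tag{4.1}$$

The function $\omega$ is odd and strictly increasing, since $\omega'(t)=2t^2/(1+t^2)^2$. Thus the first component of (4.1) is positive, and the second has the sign of $t$. On $t=0$ the gradient is $(1+\xi_2,0)$, which is one-to-one.

Suppose that $(\xi_2,t)$ and $(\xi_2',t')$ give the same gradient, where $t,t'>0$ and $\xi_2\le\xi_2'$. Equality of the first components forces $t\le t'$. The second component is strictly increasing in each of the two variables, so $\xi_2=\xi_2'$ and $t=t'$. The case $t,t'<0$ is symmetric. Therefore $\nabla h$ is one-to-one on all of $R^2$.

Nevertheless $\nabla h(0,\xi_2)\to(1,0)$ as $\xi_2\downarrow0$, while $\nabla h(0,0)=(0,0)$. The range $U^*$ contains the origin and omits the segment $(0,1]\times\{0\}$. It is not open, so the conclusion of Theorem 1 is false for $h$.

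Theorem 2 accounts for the missing segment. The gradient of $h$ is locally bounded, and it is continuous except at the origin, where its cluster values fill $[0,1]\times\{0\}$. This segment is $\partial h(0,0)$, and it contains the gradient at no other point. Hence $(R^2,h)\in\mathcal L$. The transform (2.2) extends the transform (2.1) to a continuously differentiable function on an open set, and the gradient of the extension vanishes along the whole segment.

## REFERENCES

1. J. M. Ball, *Strict convexity, strong ellipticity, and regularity in the calculus of variations*, Math. Proc. Cambridge Philos. Soc. *87* (1980), 501–513.

2. H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math. *3* (2001), 615–647.

3. H. H. Bauschke, H. Luo, and X. Wang, *On characterizations of (almost) strictly convex functions*, arXiv:2605.05147 (2026).

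4. G. E. Bredon, *Sheaf theory*, 2nd ed. (New York, 1997).

5. K. K. Brustad, *Infinity-harmonic functions in the plane: regularity by injectivity*, arXiv:2606.08257 (2026).

6. K.-C. Chang, *Infinite dimensional Morse theory and multiple solution problems* (Boston, 1993).

7. F. H. Clarke, *Optimization and nonsmooth analysis* (New York, 1983).

8. C. Conley, *Isolated invariant sets and the Morse index* (Providence, 1978).

9. I. Ekeland, *Legendre duality in nonconvex optimization and calculus of variations*, SIAM J. Control Optim. *15* (1977), 905–934.

10. A. Griewank, H. Th. Jongen, and M. K. Kwong, *The equivalence of strict convexity and injectivity of the gradient in bounded level sets*, Math. Programming *51* (1991), 273–278.

11. A. Guerra and R. Tione, *Constancy of the index for gradient mappings*, arXiv:2506.03906 (2025).

12. V. Humilière, R. Leclercq, and S. Seyfaddini, *Coisotropic rigidity and $C^0$-symplectic geometry*, Duke Math. J. *164* (2015), 767–799.

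13. N. G. Lloyd, *Degree theory* (Cambridge, 1978).

14. C. McCord, *Poincaré–Lefschetz duality for the homology Conley index*, Trans. Amer. Math. Soc. *329* (1992), 233–252.

15. J.-P. Penot, *Calculus without derivatives* (New York, 2013).

16. R. T. Rockafellar, *Conjugates and Legendre transforms of convex functions*, Can. J. Math. *19* (1967), 200–205.

17. ——— *Convex analysis* (Princeton, 1970).

18. ——— *Clarke's tangent cones and the boundaries of closed sets in $R^n$*, Nonlinear Anal. *3* (1979), 145–154.

19. K. P. Rybakowski, *The homotopy index and partial differential equations* (Berlin, 1987).

20. C. Viterbo, *On the uniqueness of generating Hamiltonian for continuous limits of Hamiltonians flows*, Int. Math. Res. Not. (2006); arXiv:math/0509179.
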